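\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Exact crowd-anticrowd theory of the Minority Game with a noisy threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Crowd-anticrowd theory expresses the volatility of the Minority Game through
the joint distribution of crowd and anticrowd sizes. We determine this
distribution, and hence the long-run volatility, as the number of agents $N$
tends to infinity, for every ratio $\alpha=2^m/N$ and every number $s\ge2$ of
strategies per agent. The game uses the reduced strategy space, unit payoffs
and undiscounted scores. Its winning side is decided against a noisy
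threshold, whose range is at least $N$ for random histories and much larger
than $mN$ for real histories. The answer is a limit of a cavity recursion,
and rests on a uniqueness theorem for a system with no normalizable
equilibrium. For the noiseless rule with random histories, we prove that the
crowded-regime formula of Hart, Jefferies, Johnson and Hui is asymptotically
exact, and that it fails in the full strategy space when $s\ge27$.
\end{abstract}

\maketitle

When many adaptive agents react to the same public information, the size of
the resulting fluctuations depends on how far their actions cancel. The degree
of cancellation emerges from the agents' own learning. Predicting it is a basic
problem in the study of markets and other competitive populations.

The Minority Game (MG) of Challet and Zhang \cite{challet} is the standard
test case. Its volatility $\sigma$ varies non-monotonically with
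$\alpha=2^m/N$, where $m$ is the memory of the $N$ agents \cite{savit}. Replica
\cite{cmz} and generating-functional \cite{gf} methods locate a phase
transition, but their expressions for $\sigma$ involve approximations or hold
on only one side of it. Marsili and Challet \cite{mc} obtained a Langevin
equation and a Gibbs form for the stationary state by assuming that the noise
strength self-averages. At general learning rates they evaluated this state in
the crowded regime by Monte Carlo. Hart, Jefferies, Johnson and Hui
\cite{hart} covered the whole parameter range by another route. In the reduced
strategy space \cite{rss}, they wrote $\sigma$ in terms of the crowd $n_R$
using a strategy $R$ and the anticrowd $n_{\bar R}$ using its opposite. This
gave closed forms at small and large $m$. In between, the correlation of crowd
and anticrowd, their function $P(r'=\bar r)$, was generated numerically.

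Here we compute the joint law of $(n_R,n_{\bar R})$ rigorously, for all
$\alpha$ and $s$, when the winning side is decided against a noisy threshold.
Agents always play their best strategy and never forget, and time tends to
infinity before $N$. For the noiseless linear-payoff game the same result holds
conditionally on two self-averaging hypotheses. For the noiseless game with
unit payoffs and random histories we solve only the crowded regime.

Put $P=2^m$ and $\chi_v(\mu)=(-1)^{v\cdot\mu}$ for $v,\mu\in\{0,1\}^m$. The
reduced strategy space consists of the $2P$ functions $\pm\chi_v$ of the
history $\mu$. We call the pair $\pm\chi_v$ the \emph{site} $v$, and represent
its members by the vectors $\pm e_v\in\mathbb R^P$. Agent $i$ draws strategies
$a_{i1},\dots,a_{is}$ independently and uniformly, once and for all. These
draws form the \emph{allocation}. Strategy $a$ has score $a\cdot y(t)$, where
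$y(0)$ is any fixed vector. Each agent plays a highest-scoring strategy $g_i$,
with ties broken by coin toss. Thus
\begin{equation}
q=\sum_i g_i\quad\text{is a subgradient of}\quad
F(y)=\sum_i\max_k a_{ik}\cdot y .
\end{equation}
The coordinates of $q$ are the differences $n_R-n_{\bar R}$, and the excess
demand is $A=q\cdot\chi(\mu)$. With unit payoffs the scores evolve by
\begin{equation}\label{update}
y(t+1)=y(t)+b(t)\chi(\mu(t)),\qquad b(t)=\operatorname{sgn}[\xi(t)-A(t)] .
\end{equation}
The original rule has $\xi=0$. A \emph{noisy threshold} means that the $\xi(t)$
are independent and uniform on $[-N/\gamma,N/\gamma]$, with $0<\gamma\le1$.
This is a fluctuating resource level in the sense of Ref.~\cite{jh}. For
$\gamma=1$ it amounts to polling one random agent and declaring the other side
the winner. Histories are \emph{real} if $\mu(t)$ lists the last $m$ outcomes,
and \emph{random} if $\mu(t)$ is drawn uniformly and independently of the
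agents' choices \cite{cavagna}. We treat three cases:
\begin{itemize}
\item[(a)] a noisy threshold and real histories, with $\gamma m\to0$ (which
makes the histories nearly uniform);
\item[(b)] a noisy threshold and random histories, with any
$\gamma=\gamma_N\in(0,1]$;
\item[(c)] noiseless linear payoffs, i.e.\ $b(t)=-A(t)$, and random histories,
\emph{assuming} that $\av{\,|\,|q|^2/N-c_0|\,}\to0$ for a constant $c_0>0$ and
that $\av{A^4}/N^3\to0$, both in probability.
\end{itemize}
Here $\av{\cdot}$ is the expectation for a fixed allocation, averaged over $T$
turns, with $T\to\infty$ at fixed $N$. If this limit does not exist, our
statements hold for every limit point. We measure the attendance about $N/2$,
so that $\sigma^2=\av{A^2}/4$.

The answer comes from a recursion for a random probability density $\nu_r$ on
$\mathbb R$. Fix $\eps\in(0,1]$ and let $\nu_0(x)\propto e^{-\eps x^2/2}$. Take
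$s-1$ independent copies of $\nu_r$, draw one sample from each, and call the
largest sample $X_*$. Averaging over the samples only, define
\[
Z(x)=\E\,e^{-\max(x,X_*)},\qquad u(x)=e^{-x}\Pr(X_*<x)/Z(x).
\]
Let $(Z_j,u_j)$ and $(\bar Z_j,\bar u_j)$ be independent copies of $(Z,u)$, and
let $k,\bar k$ be independent Poisson variables of mean $s/(2\alpha)$. Set
\begin{equation}\label{cavity}
\nu_{r+1}(x)\propto e^{-\eps x^2/2}\prod_{j\le k}Z_j(x)
\prod_{j\le\bar k}\bar Z_j(-x).
\end{equation}
Finally draw $X$ from $\nu_{r+1}$. Let $n$ and $\bar n$ count the successes in
independent trials with probabilities $u_j(X)$, $j\le k$, and $\bar u_j(-X)$,
$j\le\bar k$, respectively. Call their joint law $Q_{\eps,r}$.

\begin{theorem}\label{main}
For every $\alpha>0$ and $s\ge2$ the limit
$Q=\lim_{\eps\to0}\lim_{r\to\infty}Q_{\eps,r}$ exists. Let $N\to\infty$ with
$P/N\to\alpha$, in case (a) or (b), or under the assumptions of case (c). Then
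the time-averaged law of $(n_R,n_{\bar R})$, for a uniformly chosen $R$, tends
to $Q$, and
\begin{equation}\label{answer}
\frac{4\sigma^2}{N}\ \longrightarrow\
\Sigma(\alpha,s)=\alpha\,\E_Q(n-\bar n)^2 .
\end{equation}
Both limits hold in probability over the allocation.
\end{theorem}

The recursion describes the measure
$\pi_\eps\propto e^{-F(y)-\eps|y|^2/2}$. The difficulty is that the game has no
confining term: $e^{-F}$ is not integrable and scores escape to infinity. Nor
does the local structure of a general allocation fix the agents' behavior. If
agent $i$ holds $e_i$ and $e_{i+1}$, the frequencies that balance the sites run
from 0 to 1 along a long chain, whereas by symmetry they equal $1/2$ on a long
ring. We first show that random allocations do not have this ambiguity
(Lemma~\ref{rigid}). We then prove that all nearly stationary score
distributions have the same crowd statistics (Theorem~\ref{unique}). Finally we
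show that the game produces such a distribution. The letters $C$ and $c$ denote
positive constants depending only on $\alpha$ and $s$, unless stated otherwise.

\medskip
We begin with the geometry of the allocation. Join each agent by \emph{links} to
the sites of its strategies, and put $\lambda=s/\alpha$. Two properties hold in
probability.
\begin{itemize}
\item[(G1)] Seen from a uniform site, the graph converges locally to the tree
$\T$ in which each site has a Poisson$(\lambda)$ number of child agents and each
agent has $s-1$ child sites. The mean square degree also converges. In
particular $D=(\sum_v\deg(v)^2)^{1/2}=O(\sqrt P)$. This number bounds $|q|$ and
the Lipschitz constant of $F$.
\item[(G2)] For each $x\in(0,1)$ there is $\delta>0$ such that every set $U$ of
at most $\delta P$ sites satisfies $\sum_i(k_i(U)-1)^+\le(1+x)|U|$. Here
$k_i(U)$ counts the links from $i$ to $U$.
\end{itemize}
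The first is standard. A violation of the second with $|U|=k$ is witnessed by
$j\le2k$ agents, so its probability is at most
\[
\binom Pk\sum_{j\le2k}\binom Nj2^{sj}(k/P)^{j+(1+x)k}\le[C(k/P)^x]^k .
\]
The sum over $1\le k\le\delta P$ tends to zero for small $\delta$. By passing to
subsequences, we may fix a deterministic sequence of allocations satisfying
(G1) and (G2).

On $\T$ we interchange $R$ and $\bar R$ site by site, working away from the root
$o$, until all strategies of agent $i$ have the form $\kappa_ie_v$ with one sign
$\kappa_i$. These signs are independent and fair, and we speak of positive and
negative agents. Depth will count generations of sites. Let $\Lambda_n$ be one
plus the maximum, over sites $w$ of depth at most $n$, of the total degree of
$w$ and its child sites. This total has all exponential moments, while the
expected number of sites grows at most exponentially. Hence $\Lambda_n=o(n)$
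almost surely, and for every $a>0$
\begin{equation}\label{decay}
\Lambda_r\prod_{n<r}(1+a/\Lambda_n)^{-1}\to0\qquad(r\to\infty).
\end{equation}

A \emph{profile} $p$ gives each agent a probability vector $(p_{ik})_k$. Write
$q(p)=\sum p_{ik}a_{ik}$ and $S(p)=-\sum p_{ik}\ln p_{ik}$. Let $q^*$ be the
shortest vector of the form $q(p)$. By convexity, and by the definition of $F$,
\begin{equation}\label{qstar}
q^*\cdot q(p)\ge|q^*|^2,\qquad F(y)\ge-|q^*|\,|y| .
\end{equation}
This minimization is that of Ref.~\cite{cmz}. Here it is a signed version of
Hajek's load-balancing problem \cite{hajek}, and we regularize it following
Anantharam and Salez \cite{as}. Let $p^\eps$ minimize
$\frac12|q(p)|^2-\eps S(p)$, and put $q^\eps=q(p^\eps)$. In terms of the
\emph{potentials} $x=-q^\eps/\eps$ we have
$p^\eps_{ik}\propto e^{a_{ik}\cdot x}$. On a tree these equations read
\begin{equation}\label{tree}
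\eps x_v+\sum_{i\ni v}\kappa_ip_{iv}=0,\qquad p_{iv}\propto e^{\kappa_ix_v}.
\end{equation}
For every profile $p$ on the finite graph,
\begin{equation}\label{kl}
\sum p_{ik}\ln\frac1{p^\eps_{ik}}
=S(p^\eps)+\frac{q^\eps\cdot(q(p)-q^\eps)}{\eps}
\le S(p^\eps)+\frac{|q(p)|^2-|q^\eps|^2}{2\eps}.
\end{equation}

\begin{lemma}\label{profile}
Equation (\ref{tree}) has a unique solution on $\T$, and it is the local limit
of the finite solutions. As $\eps\to0$ its profile converges in probability to
a profile $p^\circ$, a function of $\T$. The vector $q^*$ converges locally to
$q^\circ=q(p^\circ)$.
\end{lemma}

\begin{proof}
Take two solutions on a ball of depth $r$, with arbitrary profiles outside it.
Their difference $d$ satisfies $|d_v|\le2\deg(v)/\eps$. At interior sites the
mean value theorem gives $\eps d_v+\sum_uc_{vu}(d_v-d_u)=0$, summed over
neighboring sites, with $c_{vu}\ge0$ and $\sum_uc_{vu}\le\deg(v)$. So the maximum
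of $|d|$ up to depth $n$ is at most $(1+\eps/\Lambda_n)^{-1}$ times its maximum
up to depth $n+1$. Now (\ref{decay}) gives the first assertion.

For $\eps'<\eps$, comparison of the two minimizers gives
$|q^{\eps'}|\le|q^\eps|$. Equation (\ref{kl}) and Pinsker's inequality then yield
$\frac12\sum_i\|p_i^{\eps'}-p_i^\eps\|_1^2\le S(p^\eps)-S(p^{\eps'})$. In the
local limit the entropy per agent is therefore monotone in $\eps$. It is also
bounded, so $p^\eps$ is Cauchy in mean square. Finally, (\ref{kl}) with
$q(p)=q^*$ and (\ref{qstar}) give
$|q^\eps-q^*|^2\le|q^\eps|^2-|q^*|^2\le2\eps N\ln s$.
\end{proof}

Call a link \emph{active} if its weight $p^\circ_{iv}$ is positive, and call the
components formed by active links \emph{clusters}. The potentials at two active
sites of an agent differ by $O(1)$ as $\eps\to0$, so $q^\circ$ is constant on each
cluster. An \emph{end} of a cluster is a class of infinite rays that eventually
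coincide. We use two facts about forests in local limits of finite marked graphs
\cite[Sec.~6]{al}. First, each component has $0$, $1$, $2$ or infinitely many
ends. Second, any invariantly defined family of components with infinitely many
ends has mean degree greater than 2. For such a family of clusters, with site set
$U$ of positive density, this says that links outnumber sites and agents:
\begin{equation}\label{excess}
\E\Big[\mathbf 1_{o\in U}\sum_{i:\,p^\circ_{io}>0}(1-1/k_i)\Big]>\Pr(o\in U),
\end{equation}
where $k_i$ is the number of active links of $i$.

To study clusters with two ends we clamp the root potential at a value $z$ and
impose (\ref{tree}) at the other sites. The proof of Lemma~\ref{profile} still
gives a unique solution, which is a limit of finite-depth solutions. The
\emph{flux} of a link toward the root is $\kappa_ip_{iv}$ if $v$ is the parent of
$i$, and $-\kappa_ip_{iv}$ if $v$ is a child. A link is \emph{inward} or
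\emph{outward} according as the sign multiplying $p_{iv}$ is $+$ or $-$. A step
from a site $u$ to a child site $w$ uses one link of each type. If their weights
are $p_{\rm in}$ and $p_{\rm out}$, then
\begin{equation}\label{gap}
x_w-x_u=\ln(p_{\rm out}/p_{\rm in}).
\end{equation}
A \emph{branch} is an agent together with all its descendants. Let $J(z)$ be its
flux into its parent site when that site is clamped at $z$. The \emph{force} of a
rooted tree is $\Phi(z)=\eps z+\sum J(z)$, summed over the branches at the root.
The unclamped root has $\Phi(x_o)=0$. At any other site $w$, the force of its
subtree at $x_w$ equals the flux from $w$ to its parent agent.

On a finite tree, the linearization of (\ref{tree}) is a resistor network with
conductances $p_{iv}$ and a leak $\eps$ at each site. This gives two comparison
rules, which pass to $\T$.
\begin{itemize}
\item[(C1)] Raising $z$ by $K$ raises every potential by an amount in $[0,K]$, and
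lowers no flux. The rise of flux on a link is at least the total rise on the
links immediately below it.
\item[(C2)] Adding a constant $\zeta>0$ to the left side of one site equation
raises no potential, and changes each flux by at most $\zeta$.
\end{itemize}
Call an end \emph{rigid} if, along a ray leading to it, the inward weights
$p^\circ$ and the outward weights $p^\circ$ both have lower limit zero. No fixed
amount of flux can be pushed along such a ray in either direction.

\begin{lemma}\label{rigid}
Almost surely every cluster with exactly two ends has a rigid end.
\end{lemma}

\begin{proof}
We use local surgery, in the spirit of Ref.~\cite{ns}. Let $L$ be the event that
the root lies on the doubly infinite path of a cluster with two ends. Let
$\eps\to0$ along a sequence on which $p^\eps\to p^\circ$ almost surely.

\emph{Step 1. On $L$, if $\Phi(z_\eps)\to0$ along a subsequence, then
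$\Phi(z_\eps+K)\to0$ along it for every fixed $K$.} By (C1) the weights at clamp
$z_\eps$ tend to $p^\circ$. Let $K>0$, the other sign being symmetric. Raising the
clamp by $K$ multiplies each weight by at most $e^K$, and changes each $\eps x_v$
by $o(1)$. Any limit of the flux increments is therefore a nonnegative flow toward
the root, carried by active links and conserved away from the root. If it delivers
a positive amount to the root, it has a constant value $t>0$ along one of the two
rays. By (\ref{gap}), the rise in potential then decreases by at least $\ln(1+t)$
at every step of that ray. This is impossible, since the rise stays in $[0,K]$.

\emph{Step 2. We have}
\begin{equation}\label{noatom}
\lim_{t\to0}\ \limsup_{\eps\to0}\ \sup_z\ \Pr(L,\ |\Phi(z)|\le t)=0 .
\end{equation}
Suppose not. Along a subsequence there are then numbers $z_\eps$ and $t_\eps\to0$
such that the events $L\cap\{|\Phi(z_\eps)|\le t_\eps\}$ have probability bounded
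below. Since $|J|\le1$, the sequence $\eps z_\eps$ is bounded. We may assume that
$-\eps z_\eps\to\ell$, and that $\ell\ge0$ by reversing all signs. Take a fixed
finite number of independent copies of $\T$. With positive probability all of them
lie in the above event for infinitely many $\eps$, and we work along those $\eps$.
The limits below hold at clamp $z_\eps+K$, for each fixed $K$.

Call two copies with their roots identified a \emph{pair}. By Step 1 the force of a
pair tends to $\ell$. If $\ell>0$ we cancel this force using three kinds of branch.
\begin{itemize}
\item[(i)] A negative agent whose child sites are leaves. The leaves have positive
potential while $z_\eps\to-\infty$, so $J\to-1$.
\item[(ii)] A positive agent whose child sites are roots of pairs. Each child has
negative force at its own potential $x_w$, so $x_w-z_\eps\to-\infty$ and $J\to1$.
\item[(iii)] A negative agent with $s-2$ leaves and one child site $w$ carrying
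$k=\lceil\ell\rceil$ branches of kind (ii). The force of $w$ tends to
$k-\ell\in[0,1)$. This force increases with $x_w$ and must equal $p_{iw}$, which
falls from 1 to 0 over a range of $x_w-z_\eps$ of order one. Hence
$p_{iw}\to k-\ell$ and $J\to k-\ell-1$.
\end{itemize}
Attach one branch of kind (iii) and $k-1$ of kind (i) to the root of a pair. If
$\ell=0$, attach nothing. The force of the resulting tree at $z_\eps$ tends to zero.
By (C1) its unclamped weights differ by $o(1)$ from those at clamp $z_\eps$. In the
limit, the cluster of its root thus consists of two clusters with two ends each and
finitely many further links. It has exactly four ends. But the law of the
constructed tree is absolutely continuous with respect to that of $\T$, where this
has probability zero. This proves (\ref{noatom}). Step 1 with $z_\eps=x_o$ now also
gives $\sup_z\Pr(L,\ |x_o-z|\le K)\to0$ for each fixed $K$.

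\emph{Step 3. If the lemma fails, some branch with a non-rigid end responds weakly
to its clamp.} There are then $\beta>0$ and $\eta\in(0,1/4)$ such that, with
probability at least $\beta$, the event $L$ holds and on each of the two rays all
weights $p^\circ$ of one type exceed $4\eta$. Divide $\mathbb R$ into $n_0$ closed
intervals on each of which $\E J$ rises by at most $1/n_0$. The number of root
branches whose $J$ rises by at least $\eta$ on a given interval is Poisson, with
mean at most $\lambda/(\eta n_0)$. So the probability that some interval has two
such branches is at most $\lambda^2/(\eta^2n_0)$. Fix $n_0$ to make this less than
$\beta/2$.

The two rays lie in different branches. Hence, reversing all signs if necessary,
there are for each $\eps$ an interval $I$ and an event $E\subset L$ of probability at
least $\delta=\beta/(4n_0)$ with the following properties. On $E$ we have $x_o\in I$,
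and some branch has a rise below $\eta$ on $I$ and contains an active ray from the
root whose outward weights exceed $4\eta$.

Let $z_1,z_2\in I$ be the $1/3$ and $2/3$ quantiles of $x_o$ given $E$. By Step 2
there are a fixed $t\in(0,1/2)$ and $K=K_\eps\to\infty$ such that, for small $\eps$,
both
\[
\mathcal C_1=\{\Phi(z_1-K)\ge0\}\quad\text{and}\quad
\mathcal C_2=\{\Phi(z_1+K)\le-t,\ \Phi(z_2-K)\ge t\}
\]
have probability at least $\delta/4$.

\emph{Step 4. Some branches respond strongly.} A \emph{switch} is a branch whose top
agent is positive and whose child sites all have $\Phi(z_1+K/2)<-1$ and
$\Phi(z_2-K/2)>0$. The potentials of these children always lie between $z_1+K/2$ and
$z_2-K/2$. We claim that the probability of a switch is bounded below as $\eps\to0$.

A positive agent with children in $\mathcal C_1$ has $J=1-o(1)$ on $[z_1,\infty)$. A
negative agent with children in $\mathcal C_2$ has $J(z_1+K/2)=-1+o(1)$. It also has
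$J(z_2-K/2)\ge-1+t$. Indeed, either some child has weight at least $t$, or all
children have potential below $z_2-K$ and then $J=o(1)$. Attach $k=\lceil1/t\rceil$
branches of the first sort and $k+1$ of the second to the root of a tree in
$\mathcal C_2$. The force is then at most $-1-t+o(1)$ at $z_1+K/2$, and at least
$(k+2)t-1-o(1)>0$ at $z_2-K/2$. A positive agent with $s-1$ such children is a switch.
Applied to unconditioned copies of $\T$, this construction has a law that does not
depend on $\eps$ and is absolutely continuous with respect to the law of a branch.
The claim follows.

\emph{Step 5. Counting switches.} Fix $n$. Call a branch \emph{quiet} if
$J(z_2)-J(z_1)<\eta$. Call one of its sites $w$ \emph{exposed} if its depth is between
1 and $n$ and, at clamp $z_1$, we have $x_w\le z_1+K/4$ and all outward weights on the
path to $w$ exceed $2\eta$. On $E\cap\{x_o\le z_1\}$ the branch of Step 3 is quiet. By
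(C1) and (\ref{gap}), the first $n$ sites of its ray are exposed, except with
probability $o(1)$. So a random branch is quiet with at least $n$ exposed sites with
probability at least $\delta/(4\lambda)$.

In a random branch $\mathcal B$, count the switches $\mathcal S$ such that
$\mathcal B\setminus\mathcal S$ is quiet and the parent of $\mathcal S$ is exposed in
$\mathcal B\setminus\mathcal S$. The branches at each site form a Poisson process, so
the expected count equals
\[
\lambda\Pr(\text{switch})\,\E[\text{number of exposed sites};\ \text{quiet}]
\ \ge\ \tfrac14\,n\delta\Pr(\text{switch}).
\]
We show that for small $\eps$ the count never exceeds one. For large $n$ this is a
contradiction.

Suppose that $\mathcal S$ and $\mathcal S'$ are both counted, and clamp at $z_1$. By
(C2), attaching $\mathcal S$ does not raise the potential of its parent, so its flux
in $\mathcal B$ is at most $e^{-K/4}$. The same holds for $\mathcal S'$. The weights in
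$\mathcal B$, $\mathcal B\setminus\mathcal S$ and $\mathcal B\setminus\mathcal S'$
therefore differ by at most $2e^{-K/4}$. By (\ref{gap}), all potentials in $\mathcal B$
on the path to either parent are at most $z_1+K/4+n\ln(1/\eta)<z_1+K/2$. So neither
switch lies inside the other.

Now raise the clamp to $z_2$ in the quiet branch $\mathcal B\setminus\mathcal S$. By
(C1) the outward weights on the path to $\mathcal S'$ stay above $\eta/2$. The parent
of $\mathcal S'$ thus has potential at least $z_2-n\ln(2/\eta)$, and the flux of
$\mathcal S'$ has risen from $o(1)$ to $1-o(1)$. By (C1) this contradicts quietness.
\end{proof}

\medskip
We now pass from profiles to distributions of scores, starting with the confined
measure $\pi_\eps$.

\begin{lemma}\label{gibbs}
For fixed $\eps$ the limit $Q_\eps=\lim_rQ_{\eps,r}$ exists, and it is the limiting
law of $(n_R,n_{\bar R})$ under $\pi_\eps$.
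\end{lemma}

\begin{proof}
On a tree of finite depth, integrating out the scores from the leaves gives
(\ref{cavity}). We must show that the boundary is irrelevant. Condition $\pi_\eps$ on
the scores outside a tree-like ball of depth $r$. Each boundary site $w$ then feels an
extra one-site force of size at most $\deg(w)$. The functions $\max_v\kappa_iy_v$ are
submodular, so the FKG and Holley inequalities apply \cite{preston}. Increasing
functions are positively correlated, and the conditional law lies stochastically
between the two laws with constant boundary forces $\pm\deg(w)$. Interpolate linearly
between these forces.

Let $H$ be the sum of the scores of depth at most one, and let
$G_n=\eps\sum\operatorname{Cov}(H,y_w)$, summed over sites of depth at least $n$. A
common shift of all scores changes the agents' terms linearly. Integration by parts
therefore shows that $G_0$ is the number of terms in $H$. Apply the same shift to the
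subtree of a site $w$ of depth $n\ge1$. It shows that, given $y_w$, the conditional
mean of $\eps$ times the sum of the scores in that subtree is
$f_w(y_w)+\text{const}$. Here $f_w=-(\ln\nu_w)'$, and $\nu_w$ is the density of $y_w$
in the subtree alone.

The conditional density of a score $y_v$ given all the others has logarithmic
derivative $-\eps y_v+O(\deg v)$, so it is bounded by $C(1+\deg v)$. Also
$u=-Z'/Z$, and $u'(x)$ is at most the density of $X_*$ at $x$ under the weight
$e^{-\max(x,X_*)}/Z(x)$. Hence $f_w'\le C\Lambda_n$. By the Markov property and FKG,
\[
G_n=\sum_{\text{depth}(w)=n}\operatorname{Cov}(H,f_w(y_w))
\le\frac{C\Lambda_n}{\eps}\,(G_n-G_{n+1}).
\]
The derivative of $\E H$ along the interpolation is at most $2\Lambda_rG_r/\eps$,
which tends to zero by (\ref{decay}). In a monotone coupling, the scores of depth at
most one under all boundary conditions therefore merge. By the density bound, so do
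the choices of the agents at the root.
\end{proof}

For a density $\rho$ on $\mathbb R^P$ with finite second moment, define its
\emph{defect}
\[
\mathcal D(\rho)=\int|\nabla\ln\rho+\nabla F|^2\,d\rho-|q^*|^2 .
\]
Call a sequence of densities \emph{nearly stationary} if $\mathcal D=o(P)$. The mean
of $\nabla\ln\rho+\nabla F$ is $q(\bar p)$, where $\bar p$ is the profile of mean
choices. Hence Jensen's inequality and (\ref{qstar}) give
\begin{equation}\label{defect}
|q(\bar p)|^2\le|q^*|^2+\mathcal D(\rho),\qquad
\int|\nabla\ln\rho+\nabla F-q^*|^2\,d\rho\le\mathcal D(\rho).
\end{equation}
We shall use the Langevin equation
\begin{equation}\label{langevin}
dX_t=-\nabla F(X_t)\,dt+\sqrt2\,dB_t .
\end{equation}
Since $F$ is convex, the law $\rho_t$ of $X_t$ is the Wasserstein gradient flow of
$\mathcal F(\rho)=\int(F+\ln\rho)\,d\rho$. Its velocity field is
$-(\nabla\ln\rho_t+\nabla F)$, whose mean square is nonincreasing and equals
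$-d\mathcal F/dt$ \cite[Sec.~11.2]{ags}. Thus the defect is nonincreasing. By
(\ref{defect}), $X_t+tq^*$ can be coupled to a sample of $\rho_0$ with mean square
distance at most $t^2\mathcal D(\rho_0)$.

\begin{theorem}\label{unique}
The limit $Q=\lim_{\eps\to0}Q_\eps$ exists. Along allocations satisfying (G1) and
(G2), the law of $(n_R,n_{\bar R})$ tends to $Q$ under every nearly stationary
sequence. The expected fraction of agents with two scores within $t$ of each other
vanishes as $P\to\infty$ and then $t\to0$.
\end{theorem}

\begin{proof}
Call the differences between an agent's scores its \emph{gaps}. Mark the graph with
the choices, with the gaps regarded as points of $[-\infty,\infty]$, and with the
bounded quantities introduced below. Pass to a subsequential local limit. When
conditioning on $\T$, we name its vertices by independent labels. Let $g_{iv}$ be the
indicator that agent $i$ chooses site $v$.

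\emph{Step 1. Active choices and absence of ties.} By (\ref{kl}) and (\ref{defect}),
$\sum\bar p_{ik}\ln(1/p^\eps_{ik})\le N\ln s+o(P)$ for each fixed $\eps$. Take the
local limit and let $\eps\to0$. Fatou's lemma shows that only active links are chosen.

For a smooth vector field $\Psi$ with bounded coordinates, (\ref{defect}) and
integration by parts give
\begin{equation}\label{ibp}
\E[(q-q^*)\cdot\Psi]=\E\operatorname{div}\Psi+o(P).
\end{equation}
Taking each $\Psi_v$ to be a local function, we obtain in the limit
\begin{equation}\label{local}
\E[(q_v-q_v^\circ)\varphi\mid\T]=\E[\partial_v\varphi\mid\T].
\end{equation}
Here $\varphi$ is any smooth function of finitely many gaps which, with its
derivatives, is continuous at infinity. Taking $\varphi=\tanh(z/t)$ for a gap $z$ and
letting $t\to0$ shows that no gap vanishes. This proves the last assertion.

\emph{Step 2. Clusters with at most two ends.} Condition on $\T$. Let $\varphi\ge0$
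depend only on the gaps between active sites of finitely many agents of such a
cluster. Fix an active link $(i,v)$, and let $U$ be the set of sites of the cluster on
$v$'s side of $i$. If $U$ is finite, sum (\ref{local}) over $U$. All agents other than
$i$ cancel, leaving
\begin{equation}\label{one}
\E[\kappa_i(g_{iv}-p^\circ_{iv})\varphi]=\E\,\partial_{iv}\varphi ,
\end{equation}
where $\partial_{iv}$ differentiates with respect to $y_v$ in the gaps of $i$ only.

If $U$ has a single, rigid end, cut its ray at a remote link and sum over the finite
part. The cut adds a term $\pm\E[(g-p^\circ)\varphi]$ for that link, with opposite signs
for the two types of link. For one type this term is at least $-p^\circ\sup\varphi$, and
for the other it is at most $p^\circ\sup\varphi$. Both types occur with arbitrarily
small $p^\circ$, so (\ref{one}) again holds. By Lemma~\ref{rigid} these cases cover all
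active links of $i$ except at most one. The remaining one follows, because both sides
of (\ref{one}) sum to zero over the active $v$.

The active gaps are finite. To see this, take a nonempty proper subset $V$ of the
active sites of $i$. Let $\varphi$ be a smooth cutoff which vanishes unless the
strategies in $V$ lead the other active strategies by $K$, and equals 1 if they lead by
$2K$. Summing (\ref{one}) over $V$ gives
$(1-\sum_{v\in V}p^\circ_{iv})\,\E\varphi=O(1/K)$.

On a tree the gaps of different agents are separate coordinates. Equation (\ref{one})
thus prescribes the logarithmic gradient of their joint law. Its only solution has
density proportional to
\begin{equation}\label{product}
\prod_i\exp\Big(\sum_vp^\circ_{iv}\kappa_iy_v-\max_v\kappa_iy_v\Big),
\end{equation}
with $v$ ranging over the active sites of $i$. So in these clusters the agents choose
independently. By (\ref{one}) with $\varphi=1$, their probabilities are $p^\circ$.

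\emph{Step 3. Clusters with infinitely many ends have concentrated scores.} For a score
vector $y$, let $\omega_K(v)$ be the fraction of the $2P$ strategies whose score lies
within $K$ of $y_v$. With sums over all strategies $a$, put
\[
\psi_K(z)=\frac1{2P}\sum_a\tanh\frac{z-a\cdot y}{K},\qquad
r(v)=\frac1{2P}\sum_a\operatorname{sgn}(y_v-a\cdot y).
\]
The function $\psi_K$ is odd and increasing. Include $\omega_K(v)$, $\psi_K(y_v)$ and
$r(v)$ among the marks, for all integers $K\ge1$. In the limit, call $v$ \emph{heavy} if
$\omega_K(v)>0$ for some $K$, and \emph{light} otherwise.

The field $\Psi_v=\psi_K(y_v)$ has divergence at most $P/K$. Use it in (\ref{ibp}),
replace $q^*$ by $q^\eps$, and let $P\to\infty$ and then $\eps\to0$. For a typical agent
this gives
\[
\E\sum_kp^\circ_{ik}\big[\psi_K(g_i\cdot y)-\psi_K(a_{ik}\cdot y)\big]\le\alpha/K .
\]
All terms are nonnegative. So $\psi_K(y_u)-\psi_K(y_v)\to0$ in probability as
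$K\to\infty$, whenever $u$ and $v$ are active sites of one agent. If their gap is
infinite, this difference has size at least $(1-\tanh1)\,\omega_K(u)$, so $u$ must be
light. Consequently each cluster is entirely heavy or entirely light.

At a light site $\psi_K(y_v)=r(v)$ for every $K$, so $r$ is constant on a light cluster.
In the finite system the values $|r(v)|$ are evenly spaced in $[0,1]$. Hence (G2) applies
to any set of sites whose values $|r(v)|$ lie in a sufficiently short interval. Let $U$
consist of the sites of the light clusters with infinitely many ends and with $|r|$ in such
an interval. Approximating $U$ by local events and applying (G2), we find that the left
side of (\ref{excess}) is at most $(1+x)\Pr(o\in U)$. Sum over a partition of $[0,1]$ and
let $x\to0$. This contradicts (\ref{excess}) unless every cluster with infinitely many
ends is heavy.

\emph{Step 4. Coupling.} We compare two nearly stationary sequences $\rho,\rho'$ by driving
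them with the same noise. This idea is due to Funaki and Spohn \cite{fs}, but we need a cost
with bounded slope. Put
\[
W(d)=\frac1{8P}\sum_{a,a'}\ln\cosh[(a-a')\cdot d].
\]
Its gradient has coordinates $\psi^d(d_v)$, where $\psi^d$ is the function $\psi_1$ built
from the vector $d$. Thus $W$ is $\sqrt P$-Lipschitz. Choose a coupling $(X_0,X_0')$ of
$\rho$ and $\rho'$ that minimizes $\E W(X_0-X_0')$ to within 1. Evolve both by
(\ref{langevin}) with the same $B$, and put $d_t=X_t-X_t'$. The laws of $X_1+q^*$ and
$X_1'+q^*$ lie within Wasserstein distance $o(\sqrt P)$ of $\rho$ and $\rho'$. Minimality
therefore gives $\E W(d_1)\ge\E W(d_0)-o(P)$. On the other hand
\begin{equation}\label{dissipation}
-\frac{d}{dt}W(d_t)=\sum_i\big[\psi^{d_t}(g_i\cdot d_t)-\psi^{d_t}(g_i'\cdot d_t)\big].
\end{equation}
Each term is nonnegative, since $(g_i-g_i')\cdot d_t\ge(g_i-g_i')\cdot X_t\ge0$. So there is a
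time $t\le1$ at which (\ref{dissipation}) has mean $o(P)$. In a joint local limit at that time,
every term vanishes.

The laws of $X_t$ and $X_t'$ are nearly stationary, so a cluster with infinitely many ends is
heavy for both. It is then heavy for $d_t$. Indeed, the strategies with $\omega_K\ge\delta$ in
both systems have their pairs of scores in a bounded number of unit squares, the bound depending
only on $K$ and $\delta$. Squares holding less than a fraction $\delta'$ of all strategies
account for a fraction $O(\delta')$ in total. In the other squares $\omega_2\ge\delta'$ for
$d_t$.

If an agent of such a cluster had $g_i\ne g_i'$, then $(g_i-g_i')\cdot d_t>0$ in the limit by
Step 1. Within distance 1 of $g_i\cdot d_t$, the slope of $\psi^{d_t}$ is at least
$\omega_K/\cosh^2(K+1)$, which is positive for some $K$. The agent's term in
(\ref{dissipation}) would be positive. Hence $g_i=g_i'$.

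Finally, couple $X_t+tq^*$ to a sample of $\rho$ with mean square distance $o(P)$. Since
$q^\circ$ is constant on clusters, this sample has the same active gaps as $X_t$ in the limit.
By Step 1 it gives the same choices. The same holds for $\rho'$. Together with Step 2, this
shows that the choices in the root's cluster have the same limiting law under $\rho$ and
$\rho'$. These choices determine $(n_R,n_{\bar R})$.

\emph{Step 5. Identification.} Under $\pi_\eps$, integration by parts gives
$\E F+\eps\E|y|^2=P$. With (\ref{qstar}) this implies
$\eps(\E|y|^2)^{1/2}\le|q^*|+\sqrt{\eps P}$, so
\[
\mathcal D(\pi_\eps)=\eps^2\E|y|^2-|q^*|^2\le CP\sqrt\eps .
\]
Given two sequences $\eps_j,\eps_j'\to0$, let $j$ grow slowly enough with $P$ for
Lemma~\ref{gibbs} to apply. The resulting measures are nearly stationary, so
$Q_{\eps_j}-Q_{\eps_j'}\to0$. The laws are tight, because $n+\bar n$ is at most the degree of the
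site. Thus $Q$ exists, and it is the limit for every nearly stationary sequence.
\end{proof}

\medskip
It remains to connect the game with Theorem~\ref{unique}. We do so through an entropy production
estimate, in the manner of Ref.~\cite{gpv}.

\begin{proof}[Proof of Theorem~\ref{main}]
Multiplying all scores by a positive constant does not change the game. In Steps 3 and 4 we show
that after such a rescaling
\begin{equation}\label{decomp}
\Delta y(t)=-hq(t)+\Delta M(t)+\Delta\mathcal E(t).
\end{equation}
Here $\Delta$ is the increment over one turn, $h\to0$, $M$ is a martingale, and for each fixed
$\tau$ the following hold.
\begin{itemize}
\item[(D1)] $\av{|\Delta M|^2}=O(hP)$ and
$\av{\max_{n\le\tau/h}|\mathcal E(t+n)-\mathcal E(t)|}=o(\sqrt P)$.
\item[(D2)] Choose a starting turn $t_0<T$ and a site uniformly, and let each turn last a time $h$.
On a ball of fixed depth about the site, the law of the subsequent increments of $M$, given the past,
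tends in probability to that of $\sqrt2B$.
\end{itemize}
In Steps 1 and 2, expectations include the average over $t_0$, with $T\to\infty$ first. We put
$n=\lfloor\tau/h\rfloor$ and $\tilde{\mathcal E}(t)=\mathcal E(t)-\mathcal E(t_0)$.

\emph{Step 1. Comparison with the Langevin equation.} Let $X$ solve (\ref{langevin}) from
$X_0=y(t_0)$. Divide the next $n$ turns into blocks of duration $\theta$. Define $Y(t_0)=y(t_0)$ and
$\Delta Y=-h\hat q+\Delta M$. Here $\hat q$ is computed, with a fixed tie-breaking order, from the
value $\hat Y$ of $Y$ at the start of the current block. The vector $d=y-\tilde{\mathcal E}-Y$
satisfies $\Delta d=-h(q-\hat q)$. Convexity gives $(y-\hat Y)\cdot(q-\hat q)\ge0$, and hence
\[
\Delta|d|^2\le4hD\big(|\tilde{\mathcal E}|+|Y-\hat Y|\big)+4h^2D^2 .
\]
By (D1), $\E|y-Y|\le C\tau^{1/2}\theta^{1/4}\sqrt P+o(\sqrt P)$ at turn $t_0+n$. The same bound
compares $X_\tau$ with the scheme $Y$ driven by $\sqrt2B$.

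Given $y(t_0)$, the final values of $Y$ near a site depend only on the block increments in a ball of
fixed depth. They are affine on each of a bounded number of convex polyhedra. Weak convergence to a
nondegenerate Gaussian is uniform over convex sets \cite{rao}. By (D2), the two schemes therefore have
asymptotically the same local law of gaps, and the same law for the change in each agent's term of $F$.
These changes are uniformly integrable by (D1) and (G1). Letting $\theta\to0$, we conclude that
$y(t_0+n)$ and $X_\tau$ have asymptotically the same local law of gaps, and that
\begin{equation}\label{energy}
\E[F(X_\tau)-F(y(t_0+n))]=o(P).
\end{equation}

\emph{Step 2. The defect is small.} Put $\tilde y=y-\tilde{\mathcal E}$. Since $y\cdot q=F(y)$,
(\ref{qstar}) gives $-\tilde y\cdot q\le|q^*||\tilde y|+2D|\tilde{\mathcal E}|$. By concavity of the
square root, $(K^2+|\tilde y|^2)^{1/2}$ then grows on average by at most $h|q^*|+O(hP/K)$ per turn. Sum
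over $n$ turns, restore $\tilde{\mathcal E}$, and average over $t_0<T$. The sum telescopes, and letting
$T\to\infty$ and then $K\to\infty$ gives
\[
\limsup_{T\to\infty}\frac1T\sum_{T\le t<T+n}\E|y(t)|\le\tau|q^*|+o(\sqrt P).
\]
The average of $F(y(t_0))-F(y(t_0+n))$ telescopes in the same way. By (\ref{qstar}) and (\ref{energy}),
\begin{equation}\label{drop}
\E[F(X_0)-F(X_\tau)]\le\tau|q^*|^2+o(P).
\end{equation}

Let $\rho_t$ be the law of $X_t$ given $X_0$, and let $\tau\ge2$. The drift is bounded by $D$, so
Girsanov's theorem gives $\mathcal F(\rho_1)\le F(X_0)+CP$. The mean square displacement at time $\tau$ is
at most $CP\tau^2$, so $\rho_\tau$ has entropy at most $CP\ln\tau$. As the defect is nonincreasing,
\[
(\tau-1)\big(\mathcal D(\rho_\tau)+|q^*|^2\big)\le\mathcal F(\rho_1)-\mathcal F(\rho_\tau)
\le F(X_0)-\int F\,d\rho_\tau+CP\ln\tau .
\]
The defect is convex in $\rho$. By (\ref{drop}), the unconditional law of $X_\tau$ has defect at most
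$CP(\ln\tau)/\tau+o(P)$. Let $\tau\to\infty$ slowly with $P$, taking $T$ large for each $P$. This gives a
nearly stationary sequence with the same local law of gaps as the time-averaged game. By
Theorem~\ref{unique} there are no ties in the limit, and $(n_R,n_{\bar R})$ has limiting law $Q$. Since
$|q_v|\le\deg(v)$, also $\av{|q|^2}/P\to\E_Q(n-\bar n)^2$. For random histories $\av{A^2}=\av{|q|^2}$ by
orthogonality, which gives (\ref{answer}). For real histories, Step 4 proves this equality up to $o(N)$.

\emph{Step 3. Cases (b) and (c).} Here $\mathcal E=0$. By the martingale central limit theorem
\cite{helland}, (D2) follows from convergence of the summed conditional covariances and Lindeberg's
condition. In case (b), give the payoffs size $\sqrt{2h}=2\gamma/N$. The conditional mean of $b$ is
$-\gamma A/N$, so the drift is exactly $-hq$. The covariance is $2hI-h^2qq^{\mathsf T}$ and the jumps tend
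to zero, as required.

In case (c), rescale so that $\Delta y=-hA\chi$ with $h=2/(c_0N)$. The drift is again $-hq$. The diagonal
second moments are $h^2|q|^2$, which is $2h(1+o(1))$ in time average by the first assumption. The second
assumption gives Lindeberg's condition. For the off-diagonal moments, let $k(w)$ count the pairs of distinct
sites within a fixed distance whose labels satisfy $u+v=w$ modulo 2. Given the unlabeled graph the labels are
uniformly permuted, so two different pairs have the same sum with probability at most $1/(P-3)$. Hence
$\sum_wk(w)^2=O(P)$ in probability. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\sum_wk(w)\,\big|\E_\mu[A^2\chi_w(\mu)]\big|\le\Big(\sum_wk(w)^2\Big)^{1/2}(\E_\mu A^4)^{1/2},
\]
whose time average is $o(PN)$. A typical nearby pair therefore has covariance $o(h)$.

\emph{Step 4. Case (a).} Rescale as in case (b), and write $\chi=\chi(\mu(t))$. Then (\ref{decomp}) holds with
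\[
\Delta M=\sqrt{2h}\,(b+\gamma A/N)\chi,\qquad\Delta\mathcal E=-h(\chi\chi^{\mathsf T}-I)q(t).
\]
Let $\E'$ denote expectation given everything before the outcome of turn $t-m$. Under $\E'$ each history has
probability between $(1-\gamma)^m/P$ and $(1+\gamma)^m/P$. Hence $\E'\chi\chi^{\mathsf T}=I+o(1)$ in operator
norm.

We next show that $q$ rarely changes within $m$ turns. Put $\ell=2m\sqrt{2h}$, so that $\ell N=4\gamma m\to0$.
For each gap $z$ between distinct strategies of an agent, let $w_t=e^{-|z(t-m)|/\ell}$. Let $V_t$ be the sum of
$w_t$ over all such gaps. A gap moves by at most $\ell$ in $m$ turns, so
\begin{equation}\label{lag}
\|q(t)-q(t-m)\|_1\le CV_t .
\end{equation}
Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(z)=e^{-|z|/\ell}$, so that $|\phi'|\le\ell$. We have
$\E'(\Delta z)^2\ge ch$ and $|\phi'(z(t))-\phi'(z(t-m))|\le C\ell w_t$. The one-step drift of $z$ has size at
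most $2hN$. Taylor's formula therefore gives
\[
\E'\Delta\phi(z)\ge(c-C\ell N)hw_t-\ell\,|\E'\Delta z| .
\]
The terms $\Delta z-\E'\Delta z$ at turns more than $m$ apart are orthogonal, so their sum over $T$ turns is
$o(T)$ in mean. Hence $\av{\Delta\phi(z)}\le\ell\av{|\E'\Delta z|}$. By (\ref{lag}), the sum of
$|\E'\Delta z|$ over all gaps is at most $Ch(D^2+NV_t)$. Combining these bounds gives
$\av{V}\le C\ell N(1+\av{V})$, so $\av{V}\to0$.

By (\ref{lag}), replacing $q(t)$ by $q(t-m)$ in $\Delta\mathcal E$ costs $O(h\sqrt PV_t)$. After this
replacement the $\E'$-mean of the increment is $o(h\sqrt P)$, and its centered part has mean square
$O(h^2P^2)$. Split the centered terms into $m+1$ martingales according to $t$ modulo $m+1$. By Doob's
inequality their partial sums over $\tau/h$ turns have maximum $O(P\sqrt{\tau hm})=o(\sqrt P)$ in mean. This
proves (D1). The conditional covariance of $\Delta M$ is $2h(1+O(\gamma^2))\chi\chi^{\mathsf T}$. The same
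centering shows that its off-diagonal entries sum to $o(1)$ over $\tau/h$ turns, which gives (D2).

Finally, $A(t)=\chi\cdot q(t-m)+O(V_t)$ and $\av{V^2}\le CN\av{V}=o(N)$. Hence $\av{A^2}=\av{|q|^2}+o(N)$.
\end{proof}

\medskip
We turn to the crowded regime, where the noise in the threshold can be removed. Reference~\cite{hart} assigns
to the strategy of rank $r$ the crowd
\[
n_r=N\Big[\Big(1-\frac{r-1}{2P}\Big)^s-\Big(1-\frac r{2P}\Big)^s\Big],
\]
and proposes $\sigma_{\rm low}^2=\frac14\sum_{r\le P}(n_r-n_{2P+1-r})^2$ as an upper estimate. As
$P\to\infty$, a Riemann sum gives $4\sigma_{\rm low}^2\sim C_sN^2/P$, where
\[
C_s=\frac{s^2}4\int_0^1\big[x^{s-1}-(1-x)^{s-1}\big]^2dx
=\frac{s^2}2\Big[\frac1{2s-1}-\frac{(s-1)!^2}{(2s-1)!}\Big].
\]

\begin{theorem}\label{crowded}
Fix $s\ge2$. Take random histories and the original rule $\xi=0$, with $N$ odd. Let $P\to\infty$ and
$N/P\to\infty$. In the reduced strategy space $\sigma/\sigma_{\rm low}\to1$ in probability. In the full
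strategy space $4\sigma^2\le(2\ln s+o(1))N^2/P$ with probability tending to one.
\end{theorem}

\begin{proof}
Let $\bar F$ be the mean of $F$ over allocations. Then $\bar F(y)=\bar q\cdot y$, where $\bar q$ gives the
strategy of rank $r$ under $y$ the value $n_r-n_{2P+1-r}$. This value decreases with $r$, and
$|\bar q|=2\sigma_{\rm low}$ for every ranking. Put $\Gamma=\sup_{|y|\le1}|F(y)-\bar F(y)|$. Symmetrization and
the vector contraction inequality \cite{maurer} bound $\E\Gamma$ by a constant times
$\E|\sum_{i,k}\pm a_{ik}|$, with independent fair signs. Thus $\E\Gamma=O(\sqrt{Ns})$.

For every score vector, $|q|^2\le F(q)\le(2\sigma_{\rm low}+\Gamma)|q|$. For a lower bound, let $z$ be $\bar q$
averaged over each group of strategies tied under $y$. Every choice that is best for $y$ is also best for $z$. So
\[
|q||z|\ge q\cdot z=F(z)\ge\bar F(z)-\Gamma|z|=|z|^2-\Gamma|z| .
\]
Consecutive values of $\bar q$ differ by $O(N/P^2)$. Hence $|\bar q-z|^2=O(fN^2/P)$, where $f$ is the fraction of
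pairs of distinct strategies that are tied. Altogether, with constants depending only on $s$,
\begin{equation}\label{sandwich}
\big|\,|q|-2\sigma_{\rm low}\big|\le\Gamma+O\big(N\sqrt{f/P}\big).
\end{equation}

To bound $f$, let $w$ be the conditional mean of $\Delta y=b\chi(\mu)$ given the past. Bessel's inequality gives
$|w|\le1$. For distinct strategies $a,a'$, the conditional drift of $|(a-a')\cdot y|$ is at least 1 at a tie, and
at least $-|(a-a')\cdot w|$ otherwise. Its long-run growth rate is at most $\av{|(a-a')\cdot w|}$. Ties therefore
have frequency at most $2\av{|(a-a')\cdot w|}$, and averaging over pairs gives $\av f\le4/\sqrt P$. Since
$4\sigma^2=\av{|q|^2}$, (\ref{sandwich}) yields $\sigma/\sigma_{\rm low}=1+O(\sqrt{P/N}+P^{-1/4})$ in
probability.

In the full space, represent each strategy instead by its table of actions $a_{ik}\in\{\pm1\}^P$. Then
$4\sigma^2=\av{|\sum_ig_i|^2}/P$, and $|\sum_ig_i|\le\sup_{|x|\le1}\sum_i\max_ka_{ik}\cdot x$. The sub-Gaussian
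maximal inequality gives $\E\max_ka_{ik}\cdot x\le\sqrt{2\ln s}$. By the argument used for $\Gamma$, the supremum
is at most $N\sqrt{2\ln s}+O(\sqrt{NsP})$ in probability.
\end{proof}

For $s\ge27$ we have $C_s>s/4>2\ln s$. The two strategy spaces then have different volatilities, by a factor that
is unbounded in $s$. Their close numerical agreement at $s=2$ \cite{rss} therefore does not extend to all $s$. A
dependence on the strategy space was previously reported for a different learning rule in Ref.~\cite{chau}.

Both ends of the curve in Theorem~\ref{main} can now be made explicit.

\begin{corollary}
For fixed $s\ge2$,
\begin{align*}
\Sigma(\alpha,s)&=C_s/\alpha+O(\alpha^{-1/2})&&(\alpha\to0),\\
\Sigma(\alpha,s)&=1-\frac{2s^3(s-1)}{(2s-1)^2\,\alpha}+O(\alpha^{-2})&&(\alpha\to\infty).
\end{align*}
In particular $\Sigma$ is not monotonic. It starts above the coin-toss value 1, falls below it, and returns to it
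from below.
\end{corollary}

\begin{proof}
Under $\pi_\eps$ there are no ties. So (\ref{sandwich}) bounds $|\sqrt\Sigma-\sqrt{C_s/\alpha}|$ by a constant
depending only on $s$, which gives the first line.

For $\alpha>s(s-1)$ the tree $\T$ is finite. By (\ref{product}) the agents then choose independently, with a
profile that minimizes $|q(p)|$ on their component. We have $\Sigma=1+\E\sum_{j\ne i}g_i\cdot g_j$ for a typical
agent $i$. Components with three or more agents contribute $O(\alpha^{-2})$. With probability
$s^2/\alpha+O(\alpha^{-2})$ the component contains exactly one other agent, whose sign is equally likely to agree
or disagree. If the signs disagree, both agents use their common site and $g_i\cdot g_j=-1$. If they agree, the
total weight 2 is spread evenly over $2s-1$ sites. Each agent then uses the common site with probability
$1/(2s-1)$. Hence $\Sigma=1-\frac{s^2}{2\alpha}[1-(2s-1)^{-2}]+O(\alpha^{-2})$.
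\end{proof}

For $s=2$ the large-$\alpha$ expansion is $1-16/(9\alpha)$. This lies between two estimates proposed for the
noiseless rule: $1-2/\alpha$, obtained by counting anticorrelated pairs only \cite{rss}, and the refined high-$m$
form $1-1/\alpha$ of Ref.~\cite{hart}.

To summarize, for the reduced-space game with a noisy threshold we have derived the joint law of crowd and
anticrowd sizes, and with it the long-run volatility, at every $\alpha$ and $s$. Two problems remain open: to
verify the assumptions of case (c), and to solve the noiseless unit-payoff game at fixed $\alpha$. We do not claim
that the latter follows the same curve.

\end{document}
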